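\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Bern}{Bern}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\muz}{\mu_{\mathrm{zCDP}}}

\title{A Short Proof of the Optimal Conversion from\\
Zero-Concentrated to Gaussian Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero-concentrated differential privacy (zCDP) measures privacy by R\'enyi divergences, and Gaussian differential privacy (GDP) measures it by the errors of hypothesis tests. Chen, Pandey, and Awan found the best GDP guarantee that follows from $\rho$-zCDP by showing that binary randomized response is the worst case. We give a short proof of their theorem for all $\rho\ge0$. The Gaussian distribution enters through the identity $II''=-1$ for its isoperimetric profile, which yields a general comparison theorem by the second derivative test. The two inequalities specific to zCDP both follow from convexity properties of the integral $\int_0^1(1-\theta s^2)^{-1}ds$. No series expansion, infinite product, or tail estimate is needed. The same argument gives the sharp GDP guarantee for bounded-range mechanisms and Zhang's lower bound on the Gaussian isoperimetric function.
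\end{abstract}

\noindent\textbf{Keywords:} R\'enyi divergence, randomized response, Gaussian isoperimetric profile, maximum principle, bounded-range mechanism.

\section{Introduction}

A differentially private mechanism has nearly the same output distribution when one person's record is changed \cite{DMNS06}. One way to make this precise is to bound the R\'enyi divergences between the two distributions, as in zero-concentrated differential privacy (zCDP) \cite{BS16}. Another is to bound the power of every test between them, as in Gaussian differential privacy (GDP) \cite{DRS22}.

Both definitions are modeled on the Gaussian mechanism, and a $\mu$-GDP mechanism is always $(\mu^2/2)$-zCDP \cite{DRS22}. The opposite direction was settled by Chen, Pandey, and Awan \cite{CPA26}. They showed that among all $\rho$-zCDP mechanisms, binary randomized response has the largest GDP parameter.

Their proof quickly reaches an inequality about two Bernoulli distributions, but verifying that inequality takes several pages of analysis of hyperbolic functions and the Gaussian quantile. This paper replaces that analysis with elementary convexity.

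\subsection{Our results}

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\sigma(t)=(1+e^{-t})^{-1}$.

\paragraph{A short proof of the optimal conversion.}
We reprove the main theorem of \cite{CPA26}, including its sharpness (Theorem~\ref{thm:main}). It says that $\rho$-zCDP implies GDP with parameter
\[
\muz(\rho)=2\Phi^{-1}(\sigma(t_\rho)),\qquad\text{where }\ t_\rho\tanh(t_\rho/2)=\rho.
\]
Beyond calculus and the inequalities of Jensen and Cauchy--Schwarz, the proof uses only data processing for R\'enyi divergence.

\paragraph{A general comparison with the Gaussian.}
The type I error and the power of a test are the endpoints of an interval, and GDP bounds a weighted length of this interval. Theorem~\ref{thm:comparison} gives a simple condition under which a bound on a differently weighted length converts to GDP, with the symmetric interval as the worst case. Checking the condition involves no Gaussian quantities.

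\paragraph{Two further consequences.}
The sharp conversion for bounded-range and logistic mechanisms \cite[Theorem~13]{CPA26} reduces to the fact that $1-b^2$ decreases on $[0,1)$ (Corollary~\ref{cor:br}). We also recover the main technical inequality of \cite{Zha26} with no additional work (Remark~\ref{rem:zhang}).

\subsection{Related work}

Bernoulli pairs are the standard route from R\'enyi bounds to testing guarantees \cite{BBG+20}, and \cite{RGC+26} use them to describe the best trade-off function implied by bounds at all orders. The exact zCDP budget of randomized response is given in \cite{Ste24,HM26}.

The closest work is \cite[Appendix~B]{CPA26}, which is the only earlier proof of Theorem~\ref{thm:main} that we know. We take from it the Bernoulli reduction, the choice of R\'enyi order, the weight $\sqrt{u\coth u}$ (the reciprocal of their $w$, rescaled), and the idea of sliding a pair to a symmetric position. The analytic part is where the proofs differ.
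\begin{itemize}
\item Their Lemma~17 compares the Gaussian quantile with $w$. It constructs an auxiliary function by an integrating factor, bounds its tail, and rules out a negative minimum. We apply the second derivative test directly to a difference of two profiles, and the argument works for a whole class of weights.
\item That lemma rests on a monotonicity statement, proved there by finding the sign of every Taylor coefficient of a hyperbolic expression. Their Lemma~18 is proved separately, from Euler's product for $\cosh$ and the logarithmic mean inequality. Up to scaling, these two statements are parts (a) and (b) of our Lemma~\ref{lem:convexity}. We observe that each is the monotonicity of the chord slopes of a concave function.
\item Their Lemma~19 slides at fixed Gaussian separation, which calls for a sign analysis of partial derivatives and a chain of ratio comparisons. We slide at fixed weighted length, so that the derivative factors at once.
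\end{itemize}

Several ingredients are classical. The identity $II''=-1$ is central to Bobkov's proof of Gaussian isoperimetry \cite{Bob97}. Monotonicity of a ratio of profiles is van Zwet's ordering of symmetric distributions \cite{vZ64}, and we pass from it to intervals by the Neyman--Pearson argument. The quantity $\tanh(u)/u$ is the Kearns--Saul sub-Gaussian constant of a biased sign \cite{KS98}. Zhang \cite{Zha26} compared it with the Gaussian profile in order to find the sharp Gaussian majorant of sub-Gaussian variables in convex order.

\section{Privacy definitions and randomized response}

Throughout, $M$ is a randomized mechanism whose inputs carry a symmetric neighboring relation $\sim$. A \emph{neighboring pair} is a pair of distributions $P=M(x)$, $Q=M(x')$ with $x\sim x'$.

\subsection{Privacy guarantees}

For $\eta>1$, set $D_\eta(P\|Q)=\frac1{\eta-1}\log\EE_Q[(dP/dQ)^\eta]$ if $P\ll Q$, and $D_\eta(P\|Q)=\infty$ otherwise.

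\begin{definition}[zCDP \cite{BS16}]
$M$ is $\rho$-zCDP if $D_\eta(P\|Q)\le\rho\eta$ for all neighboring pairs and all $\eta>1$.
\end{definition}

A test is a measurable function $\phi$ of the output with values in $[0,1]$. We always write $p=\EE_P\phi$ for its type I error and $q=\EE_Q\phi$ for its power.

\begin{definition}[GDP \cite{DRS22}]
$M$ is $\mu$-GDP if $q\le\Phi(\Phi^{-1}(p)+\mu)$ for all neighboring pairs and all tests.
\end{definition}

This is the usual requirement that the trade-off function lie above $\alpha\mapsto\Phi(\Phi^{-1}(1-\alpha)-\mu)$, written one test at a time. The data-processing inequality \cite[Theorem~9 and Example~2]{vEH14} gives, for every test and every $\eta>1$,
\begin{equation}\label{eq:dpi}
D_\eta(\Bern(p)\|\Bern(q))\le D_\eta(P\|Q).
\end{equation}

\subsection{Randomized response}

Let $B_u=\Bern(\sigma(2u))$. Its two masses are $e^{\pm u}/(2\cosh u)$, and its \emph{bias} $2\sigma(2u)-1$ equals $\tanh u$. With $h(u)=\log\cosh u$, summing over the two outcomes gives
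\begin{equation}\label{eq:renyi}
(\eta-1)D_\eta(B_u\|B_v)=h\bigl(v-\eta(v-u)\bigr)-\eta h(u)+(\eta-1)h(v).
\end{equation}
Randomized response $\RR_t$ reports an input bit correctly with probability $\sigma(t)$. Its output distributions are $B_{-a}$ and $B_a$ with $a=t/2$, for which \eqref{eq:renyi} reads
\begin{equation}\label{eq:rr}
D_\eta(B_{-a}\|B_a)=D_\eta(B_a\|B_{-a})=\frac1{\eta-1}\int_a^{(2\eta-1)a}\tanh s\,ds.
\end{equation}
The following known facts will give sharpness.

\begin{proposition}[Randomized response]\label{prop:rr}
For $t\ge0$, $\RR_t$ is $t\tanh(t/2)$-zCDP, and it is not $\mu$-GDP for any $\mu<2\Phi^{-1}(\sigma(t))$.
\end{proposition}

\begin{proof}
The case $t=0$ is trivial. For $s\ge a>0$, concavity gives $\tanh s\le(s/a)\tanh a$, so \eqref{eq:rr} is at most $2\eta a\tanh a=\eta t\tanh(t/2)$. The test equal to the output bit has $p=\sigma(-t)$ and $q=\sigma(t)$, so $\Phi^{-1}(q)-\Phi^{-1}(p)=2\Phi^{-1}(\sigma(t))$.
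\end{proof}

\section{Sharp conversion by comparison of profiles}

This section states the results and outlines the arguments. Complete proofs are in Appendices~\ref{app:main} and~\ref{app:br}.

\subsection{The sharp zCDP-to-GDP conversion}

A \emph{profile} is a positive, even, $C^2$ function $J$ on $(-1,1)$ with $J(b)\to0$ as $b\to1$. It assigns to an interval of biases the length
\[
d_J(b,b')=\int_b^{b'}\frac{ds}{J(s)}.
\]
The profiles that we attach to GDP and to zCDP are, respectively,
\[
I(b)=2\varphi\Bigl(\Phi^{-1}\Bigl(\frac{1+b}2\Bigr)\Bigr)
\qquad\text{and}\qquad
F(b)=(1-b^2)\sqrt{\frac{\artanh b}{b}},\quad F(0)=1.
\]
The function $z(b)=\Phi^{-1}((1+b)/2)$ satisfies $z'=1/I$ and $I'=-z$. Therefore
\begin{equation}\label{eq:gauss}
d_I(2p-1,2q-1)=\Phi^{-1}(q)-\Phi^{-1}(p)
\qquad\text{and}\qquad II''=-1.
\end{equation}

\begin{theorem}[Sharp conversion {\cite[Theorem~6]{CPA26}}]\label{thm:main}
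Let $\rho\ge0$, let $t_\rho\ge0$ be the unique solution of $t\tanh(t/2)=\rho$, and put $\muz(\rho)=2\Phi^{-1}(\sigma(t_\rho))$. Then $\rho$-zCDP implies $\muz(\rho)$-GDP. The mechanism $\RR_{t_\rho}$ is $\rho$-zCDP and satisfies GDP with no smaller parameter.
\end{theorem}

\begin{proof}[Proof sketch]
A test determines the interval $[2p-1,2q-1]$, and one R\'enyi order gives a lower bound on $\rho$ in terms of its endpoints. Slide the interval to a symmetric position, keeping its $F$-length fixed. The lower bound does not increase, and by the next theorem the $I$-length does not decrease. A symmetric interval corresponds to randomized response (Appendix~\ref{app:main}).
\end{proof}

\begin{theorem}[Gaussian comparison]\label{thm:comparison}
Let $J$ be a profile such that $-JJ''$ is nonincreasing on $[0,1)$. Then $J/I$ is nonincreasing on $[0,1)$. Moreover, for $-1<b<b'<1$ and $0\le c<1$,
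\[
d_J(b,b')\le d_J(-c,c)\quad\Longrightarrow\quad d_I(b,b')\le d_I(-c,c).
\]
\end{theorem}

\begin{proof}[Proof sketch]
If $J/I$ crossed a level $k$ upward, then $J-kI$ would have a negative local minimum followed by a positive local maximum. Since $II''=-1$, the function $-JJ''$ would be below $k^2$ at the first point and above $k^2$ at the second (Appendix~\ref{app:comparison}).
\end{proof}

To interpret the hypothesis, form $J$ from a symmetric noise density $e^{-W}$ in the way that $I$ is formed from $\varphi$. Then $-JJ''$ equals $W''$ at the corresponding quantile. The hypothesis says that this curvature, which is constant for Gaussian noise, does not grow toward the tails.

\begin{remark}[A bound on the Gaussian isoperimetric function]\label{rem:zhang}
By Lemma~\ref{lem:convexity}(a), Theorem~\ref{thm:comparison} applies to $F$. Hence $F/I\le F(0)/I(0)=\sqrt{\pi/2}$, that is,
\[
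\varphi(\Phi^{-1}(p))\ge\frac2{\sqrt\pi}\,p(1-p)\sqrt{\frac{\log((1-p)/p)}{1-2p}},\qquad 0<p<1,
\]
with the right side extended continuously to $p=1/2$. This is \cite[Lemma~3]{Zha26}, whose proof there occupies an appendix.
\end{remark}

\subsection{Bounded-range and logistic mechanisms}

A mechanism is \emph{$\varepsilon$-bounded range} if each neighboring pair satisfies $\lambda\le dQ/dP\le\lambda e^\varepsilon$ for some $\lambda>0$. It is \emph{$\varepsilon$-logistic DP} if $q(1-p)\le e^\varepsilon p(1-q)$ for all neighboring pairs and all tests.

\begin{corollary}[Sharp bounded-range conversion {\cite[Theorem~13]{CPA26}}]\label{cor:br}
For $\varepsilon\ge0$, each of these two properties implies $2\Phi^{-1}(\sigma(\varepsilon/2))$-GDP. In both cases $\RR_{\varepsilon/2}$ shows that the parameter cannot be lowered.
\end{corollary}

\begin{proof}[Proof sketch]
Apply Theorem~\ref{thm:comparison} to $J(b)=1-b^2$ (Appendix~\ref{app:br}).
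\end{proof}

\section{Discussion}

The proof splits the conversion into two independent facts. A zCDP budget bounds the $F$-length of the interval of every test, and a bound on $F$-length gives a bound on Gaussian length. Randomized response is extremal in both, so nothing is lost by combining them. The same plan is available for any privacy notion that bounds a length $d_J$ with $-JJ''$ nonincreasing. We have not revisited the results of \cite{CPA26} on the shape of $\muz$ and on privacy accounting, which concern the explicit formula and are not needed for the conversion.

\appendix

\section{Proof of the sharp zCDP-to-GDP conversion}\label{app:main}

\subsection{Bernoulli reduction and the R\'enyi order}\label{app:reduction}

This step follows \cite{CPA26}. Fix a $\rho$-zCDP mechanism, a neighboring pair, and a test. The GDP inequality is trivial when $q\le p$, so let $p<q$. By \eqref{eq:dpi}, the divergences between $\Bern(p)$ and $\Bern(q)$ are finite in both directions, which forces $0<p<q<1$. Write $p=\sigma(2u)$ and $q=\sigma(2v)$. Exchanging $P$ with $Q$ and $\phi$ with $1-\phi$ sends $(u,v)$ to $(-v,-u)$ and preserves $\Phi^{-1}(q)-\Phi^{-1}(p)$. So we may assume $-v\le u<v$. On this region define
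\[
K(u,v)=(v-u)\,\frac{h(v)-h(u)}{v+u}\quad\text{for }|u|<v,
\qquad K(-v,v)=2v\tanh v.
\]
The fraction is the average of $\tanh$ over $[-u,v]$, so $K$ is continuous. We claim that
\begin{equation}\label{eq:K}
K(u,v)\le\rho.
\end{equation}
By \eqref{eq:dpi}, $D_\eta(B_u\|B_v)\le\rho\eta$ for all $\eta>1$. If $|u|<v$, take $\eta=2v/(v-u)>1$. The right side of \eqref{eq:renyi} becomes $\eta(h(v)-h(u))$, so $D_\eta(B_u\|B_v)=\eta K(u,v)$. If $u=-v$, let $\eta\downarrow1$ in \eqref{eq:rr}.

\subsection{Two consequences of convexity}

Let $\omega(u)=\sqrt{u\coth u}$, with $\omega(0)=1$, and let
\[
S(\theta)=\int_0^1\frac{ds}{1-\theta s^2},\qquad 0\le\theta<1.
\]
For $b=\tanh u$ and $\theta=b^2$ we have $S(\theta)=u/b=\omega(u)^2$ and $F(b)=(1-\theta)\sqrt{S(\theta)}$. In particular, $\omega$ and $F$ are smooth, positive, and even. Since $S\le1/(1-\theta)$, we have $F(b)\le\sqrt{1-b^2}$, so $F$ is a profile.

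\begin{lemma}[Convexity lemma]\label{lem:convexity}
\leavevmode
\begin{enumerate}
\item[(a)] The function $-FF''$ is nonincreasing on $[0,1)$.
\item[(b)] If $|u|<v$, then $v^2-u^2\ge2\,\omega(u)\,\omega(v)\,(h(v)-h(u))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $1/S$ is concave, because $(1/S)''=(2S'^2-SS'')/S^3$ and, by Cauchy--Schwarz,
\[
S'^2=\Bigl(\int_0^1\frac{s^2\,ds}{(1-\theta s^2)^2}\Bigr)^2
\le\int_0^1\frac{ds}{1-\theta s^2}\int_0^1\frac{s^4\,ds}{(1-\theta s^2)^3}=\frac{SS''}2.
\]
The function $(1-\theta)^2S$ is convex, because its integrand $(1-\theta)^2/(1-\theta s^2)$ has second derivative $2(1-s^2)^2/(1-\theta s^2)^3$ in $\theta$. We use twice that $f(\theta)/\theta$ is nonincreasing when $f$ is concave and $f(0)=0$.

(a) For $0<b<1$, write $F=\chi\sqrt u$ with $\chi=b^{-1/2}-b^{3/2}$ and $u=\artanh b$. Differentiating twice in $b$ gives
\[
FF''=\chi\chi''u+\tfrac12(\chi^2u')'-\frac{(\chi u')^2}{4u}.
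\]
Here $\chi''=3\chi/(4b^2)$, $\chi^2u'=1/b-b$, and $(\chi u')^2=1/b$. Hence
\[
-FF''=\frac{2+2\theta+1/S-3(1-\theta)^2S}{4\theta}.
\]
The numerator is concave and vanishes at $\theta=0$, since $S(0)=1$. This proves (a) on $(0,1)$, and continuity extends it to $b=0$.

(b) On $[0,\infty)$ we may use $h$ as the variable, with $dh=b\,du$. Then
\[
\frac{d\log\omega^2}{dh}=\frac1b\Bigl(\frac1u-\frac{1-b^2}b\Bigr)=1+\frac{1/S-1}{\theta}.
\]
This is nonincreasing, so $\log\omega^2$ is a concave function of $h$. Put $L=h(v)-h(u)>0$. Using $\omega^2\,dh=u\,du$ and the evenness of $h$ and $\omega$, then Jensen's inequality, and then this concavity, we get
\[
\frac{v^2-u^2}{2L}=\frac1L\int_{h(u)}^{h(v)}\omega^2\,dh
\ge\exp\Bigl(\frac1L\int_{h(u)}^{h(v)}\log\omega^2\,dh\Bigr)
\ge\omega(u)\,\omega(v).\qedhere
\]
\end{proof}

\subsection{Symmetrization at fixed length}

Let $\Psi(u)=\int_0^u ds/\omega(s)$, which is odd and strictly increasing. The substitution $b=\tanh s$ gives
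\begin{equation}\label{eq:Psi}
d_F(\tanh u,\tanh v)=\Psi(v)-\Psi(u).
\end{equation}

\begin{lemma}[Symmetrization]\label{lem:slide}
Let $-v\le u<v$, and define $a\in(0,v]$ by $2\Psi(a)=\Psi(v)-\Psi(u)$. Then $K(u,v)\ge2a\tanh a$.
\end{lemma}

\begin{proof}
For $0\le\tau\le(\Psi(u)+\Psi(v))/2$, set $U=\Psi^{-1}(\tau-\Psi(a))$ and $V=\Psi^{-1}(\tau+\Psi(a))$. This path runs from $(-a,a)$ to $(u,v)$ with velocities $\dot U=\omega(U)$ and $\dot V=\omega(V)$. For $\tau>0$ we have $|U|<V$, so $L=h(V)-h(U)$ is positive. So is
\[
\dot L=\frac V{\omega(V)}-\frac U{\omega(U)},
\]
because $s/\omega(s)=\operatorname{sgn}(s)\sqrt{s\tanh s}$ is increasing. By Lemma~\ref{lem:convexity}(b),
\begin{align*}
\frac d{d\tau}\log K(U,V)
&=\frac{\dot L}L+\frac{\omega(V)-\omega(U)}{V-U}-\frac{\omega(V)+\omega(U)}{V+U}\\
&=\dot L\,\Bigl(\frac1L-\frac{2\,\omega(U)\,\omega(V)}{V^2-U^2}\Bigr)\ge0.
\end{align*}
Since $K$ is continuous, $K(u,v)\ge K(-a,a)=2a\tanh a$.
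\end{proof}

\subsection{The Gaussian comparison}\label{app:comparison}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Let $C=-JJ''$, and suppose that $J/I$ is not nonincreasing on $[0,1)$. Then there are $k>0$ and $0\le b_1<b_2<1$ such that the even function $\delta=J-kI$ satisfies $\delta(b_1)<0<\delta(b_2)$. The minimum of $\delta$ on $[-b_2,b_2]$ is negative and is attained at some $r\in[0,b_2)$. Since $\delta\le J$ and $J$ vanishes at $1$, the function $\delta$ attains a positive maximum on $[r,1)$ at some $r'>r$. Thus $\delta''(r)\ge0\ge\delta''(r')$. From $I''=-1/I$ we obtain
\[
C=k^2+\frac{k\delta}I-J\delta''.
\]
It follows that $C(r)<k^2<C(r')$, which contradicts the hypothesis.

For the second claim, take $k=J(c)/I(c)$. By the first claim, $1/I-k/J$ is nonnegative on $[-c,c]$ and nonpositive elsewhere. Its integral over $[b,b']$ is therefore at most its integral over $[-c,c]$, which gives
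\[
d_I(b,b')-d_I(-c,c)\le k\,\bigl(d_J(b,b')-d_J(-c,c)\bigr)\le0.\qedhere
\]
\end{proof}

\subsection{Completing the conversion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The map $t\mapsto t\tanh(t/2)$ is an increasing bijection of $[0,\infty)$, so $t_\rho$ is well defined. Take a test with $p<q$, let $u,v$ be as in Appendix~\ref{app:reduction}, and let $a$ be as in Lemma~\ref{lem:slide}. That lemma and \eqref{eq:K} give $2a\tanh a\le\rho$, so $2a\le t_\rho$. (In particular, no such test exists when $\rho=0$.)

By \eqref{eq:Psi}, the intervals $[\tanh u,\tanh v]$ and $[-\tanh a,\tanh a]$ have the same $F$-length. Lemma~\ref{lem:convexity}(a) allows us to apply Theorem~\ref{thm:comparison} with $J=F$, and \eqref{eq:gauss} then gives
\[
\Phi^{-1}(q)-\Phi^{-1}(p)\le d_I(-\tanh a,\tanh a)=2\Phi^{-1}(\sigma(2a))\le\muz(\rho).
\]
Hence the mechanism is $\muz(\rho)$-GDP. The claim about $\RR_{t_\rho}$ is Proposition~\ref{prop:rr}.
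\end{proof}

\section{Proof of the sharp bounded-range conversion}\label{app:br}

\begin{proof}[Proof of Corollary~\ref{cor:br}]
Bounded range gives $q\le\lambda e^\varepsilon p$ and $\lambda(1-p)\le1-q$, and multiplying these gives logistic DP. Under logistic DP, a test with $p<q$ has $0<p<q<1$, and writing $p=\sigma(2u)$, $q=\sigma(2v)$ gives $v-u\le\varepsilon/2$.

Let $J(b)=1-b^2$ and $c=\tanh(\varepsilon/4)$. Then $-JJ''=2(1-b^2)$ decreases on $[0,1)$, and
\[
d_J(2p-1,2q-1)=v-u\le\varepsilon/2=d_J(-c,c).
\]
Theorem~\ref{thm:comparison} yields $\Phi^{-1}(q)-\Phi^{-1}(p)\le2\Phi^{-1}(\sigma(\varepsilon/2))$. Finally, $\RR_{\varepsilon/2}$ has likelihood ratios $e^{\pm\varepsilon/2}$, so it belongs to both classes, and Proposition~\ref{prop:rr} gives sharpness.
\end{proof}

\end{document}
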